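# Worst-Case Convergence of the Extended Broyden Method at Degenerate Solutions of PC¹ Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how slowly the extended Broyden method of Kojima and Shindo can converge from arbitrarily accurate initial data, under their nonsingularity and Lipschitz assumptions. For every system in $n\ge3$ variables in which two pieces contain small open cones at the solution, the worst-case error after $k$ steps is $\exp(-\Theta(k\log k))$. If eight pieces meet as they do in a complementarity problem with three degenerate indices, then square summability of the error ratios is the exact guarantee, and the stored matrices may fail to converge.

## 1. Introduction

Broyden's method [1] solves a smooth system $f(x)=0$ in $R^n$ with one evaluation of $f$ per iteration. Let $z$ be a solution near which the Jacobian matrix $Df$ is nonsingular and Lipschitz continuous. With $\|\cdot\|$ denoting the Euclidean norm and its operator norm, define the error ratios
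$$\rho_k=\|x^{k+1}-z\|\,/\,\|x^k-z\| .$$

Two kinds of estimates are known for good initial data. The Frobenius norm argument of Broyden, Dennis and Moré [2] yields $\sum\rho_k^2<\infty$, and Lin, Ye and Zhang [7] give an explicit error bound of the form $(C/\sqrt k)^k$. Gay [3] proved that the method solves linear systems in at most $2n$ steps and converges $2n$-step quadratically in general. The R-order is therefore at least $2^{1/(2n)}$, and for a fixed smooth system the first kind of estimate is far from sharp.

Kojima and Shindo [6] extended the method to PC¹ mappings $F$, which agree with a smooth mapping $f_i$ on each piece $U_i$ of a subdivision of $R^n$. Their algorithm keeps one matrix per piece.

**Algorithm EQN.**

*Step 0.* Choose $x^0$, and a matrix $B_{i,0}$ for each piece. Set $k\leftarrow0$.

*Step 1.* Stop if $F(x^k)=0$. Choose $i=i_k$ with $x^k\in U_i$, keeping $i_{k-1}$ if possible. Solve $B_{i,k}s=-f_i(x^k)$ and set $x^{k+1}=x^k+s$.

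*Step 2.* Set $B_{i,k+1}=B_{i,k}+f_i(x^{k+1})s^T/\|s\|^2$ and $B_{j,k+1}=B_{j,k}$ for $j\ne i$. Set $k\leftarrow k+1$ and go to Step 1.

(In [6] the matrix $B_{i,0}$ is supplied when $U_i$ is first visited.) They proved Q-superlinear convergence even when the solution is degenerate, that is, lies in several pieces. They also showed that Newton's method keeps its quadratic order there.

The purpose of this paper is to ask whether Algorithm EQN likewise keeps Gay's order, and if not, what its rate is. Under the assumptions of [6], and for suitably chosen but arbitrarily accurate initial data, we prove the following.

* If $n\ge3$ and two pieces contain small open cones at $z$, there are runs with $\rho_k$ of exact order $k^{-2}$. The worst-case error is then $\exp(-\Theta(k\log k))$, and the R-order is one (Theorem 2).
* If eight pieces meet at $z$ in the manner of the orthants of $R^3$, a nonnegative sequence can be an eventual lower bound for $\rho_k$ if and only if it is square summable. The worst-case error is then $k^{-(1/2+o(1))k}$ (Theorem 3 and its Corollary).
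* In the plane, two such cones still give R-order one, but piecewise affine systems have error at most $\exp(-c_0k^2/\log k)$ for large $k$. So dimension three cannot be lowered (Theorem 4).

The lower bounds hold for *every* system satisfying the hypotheses. This includes linear complementarity problems, which Newton's method solves locally in one step.

Later work on nonsmooth quasi-Newton methods, such as Ip and Kyparisis [5] and Sun and Han [9], gives sufficient conditions for superlinear convergence. We know of no earlier lower bound for Algorithm EQN. Griewank [4] studied the rate of Broyden-like methods in Hilbert space, where Gay's theorem is not available. In finite dimension, Yuan [10] and Liu, Li and Wen [8] constructed slow runs of variable metric methods. Their examples concern the Q-order, and the objective function is built around the run. Here the system is given and only the initial data are free.

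Section 2 states the conditions and the upper bound. Section 3 reduces the algorithm to a linear model that can be solved backward in time. Sections 4, 5 and 6 prove the three results above.

## 2. PC¹ Mappings and the Upper Bound

**Definition** ([6]). A continuous mapping $F:R^n\to R^n$ is PC¹ if there are a locally finite cover of $R^n$ by closed sets $U_i$, and $C^1$ mappings $f_i:R^n\to R^n$, with the following properties. Each $U_i$ is the closure of its interior, these interiors are disjoint, and $F=f_i$ on $U_i$.

A point of $\operatorname{int}U_i$ then lies in no other piece. Let $F(z)=0$ and $I(z)=\{i:z\in U_i\}$. The assumption of [6] is as follows.

**Condition 1.** For each $i\in I(z)$, the matrix $J_i=Df_i(z)$ is nonsingular and $Df_i$ is Lipschitz continuous near $z$.

A unit vector $v$ *points into* $U_i$ if $z+\lambda u\in\operatorname{int}U_i$ whenever $\lambda>0$ and $\|u-v\|$ are both small enough.

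**Condition 2.** There are two unit vectors that point into two different pieces.

**Condition 3.** There are unit vectors $y_1,\dots,y_4$ that span a three-dimensional space, any three of them being linearly independent, such that the eight vectors $\pm y_j$ point into eight different pieces.

**Example 1.** The complementarity problem $x\ge0$, $f(x)\ge0$, $x^Tf(x)=0$ corresponds to $F(y)=f(y^+)+y^-$, where $y^+$ and $y^-$ are the componentwise maximum and minimum of $y$ and $0$. The pieces are the orthants, and the degenerate indices are the zero coordinates of $z$.

One degenerate index gives Condition 2. Three give Condition 3: put $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$ in those three coordinates, let all other coordinates copy the first of them, and normalize. If $f$ is affine and its matrix has nonzero principal minors, Condition 1 holds automatically.

**Example 2.** Problem 1 of [6] has $n=4$ and the solution $(\sqrt6/2,0,0,1/2)$, at which the third index is degenerate. The two matrices $J_i$ have determinants $6\sqrt6$ and $-24\sqrt6$. Thus Conditions 1 and 2 hold.

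A run of Algorithm EQN is *$\delta$-close* if $\|x^0-z\|\le\delta$ and $\|B_{i,0}-J_i\|\le\delta$ for all $i\in I(z)$. We put $\rho_k=0$ after termination. Theorem 3 of [6], with inequality (4.3) in its proof, gives the following fact. Under Condition 1 and for small $\delta$, every $\delta$-close run is well defined, uses only pieces in $I(z)$, and satisfies $\rho_k\le1/2$ and $\rho_k\to0$.

In all proofs we take $z=0$ and write
$$h_i(x)=J_i^{-1}f_i(x)-x,\qquad E_{i,k}=J_i^{-1}B_{i,k}-I .$$
Then $h_i(0)=0$, and there is a constant $L$ such that near the origin
$$\|h_i(x)-h_i(y)\|\le L\max\{\|x\|,\|y\|\}\,\|x-y\| .$$
Let $d_k=\|x^k-x^{k+1}\|$ and $p_k=(x^k-x^{k+1})/d_k$. For $i=i_k$, the linear equation and the update in Algorithm EQN are together equivalent to
$$E_{i,k+1}p_k=\bigl(h_i(x^k)-h_i(x^{k+1})\bigr)/d_k,\tag{2.1}$$
$$E_{i,k}=E_{i,k+1}+\bigl(x^{k+1}+h_i(x^{k+1})\bigr)p_k^T/d_k .\tag{2.2}$$
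Indeed, (2.2) is the update. Given (2.2), equation (2.1) says that $E_{i,k}p_k=(x^{k+1}+h_i(x^k))/d_k$, which is the linear equation.

The next theorem is implicit in [6], and its proof is the argument of [2].

**Theorem 1.** Suppose that Condition 1 holds and $\delta$ is small. Then every $\delta$-close run satisfies $\sum\rho_k^2<\infty$ and $\|x^k-z\|^{1/k}=o(k^{-1/2})$.

**Proof:** Let $i=i_k$. The matrices $E_{i,k}$ and $E_{i,k+1}$ agree on $p_k^\perp$, so their Frobenius norms satisfy
$$\|E_{i,k}p_k\|^2=\|E_{i,k}\|_F^2-\|E_{i,k+1}\|_F^2+\|E_{i,k+1}p_k\|^2 .$$
The last term is at most $L^2\|x^k\|^2$, and the differences telescope for each piece. Hence the left side is summable. Since $\rho_k\le2\|E_{i,k}p_k\|+L\|x^k\|$, we have $\sum\rho_k^2<\infty$. The arithmetic–geometric mean inequality and Kronecker's lemma now give
$$\Bigl(\prod_{j<k}\rho_j^2\Bigr)^{1/k}\le (k!)^{-1/k}\,\frac1k\sum_{j<k}(j+1)\rho_j^2=o(1/k).$$
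(Q.E.D.)

## 3. Reduction to a Linear Model

When $h_i=0$, equations (2.1) and (2.2) do not involve $F$ at all. We shall construct slow solutions of these linear equations and transfer them to the given system. We write $a\asymp b$ if $a/b$ lies between two positive constants independent of the iteration number.

**Definition.** A *frame* consists of unit vectors $w_0,w_1$ and finitely many labels, each of parity 0 or 1. A label $i$ of parity $t$ carries a unit vector $v_i$ and a matrix $G_i^*$ with $\|G_i^*\|\le1/2$ and
$$w_t\cdot v_i=0,\qquad w_{t+1}\cdot v_i\ne0,\qquad \ker G_i^*=Rv_i,\qquad \operatorname{range}G_i^*=w_{t+1}^\perp .$$
Subscripts of $w$ are read modulo 2.

A *model run* consists of labels $i_k$ of the same parity as $k$, unit vectors $u_k,p_k$, numbers $r_k>0$, and matrices $G_{i,k}$ whose ranges lie in that of $G_i^*$. For $i=i_k$ we require
$$G_{i,k+1}p_k=0,\qquad w_k\cdot(p_k+r_ku_{k+1})=0,\tag{3.1}$$
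$$u_k=\frac{p_k+r_ku_{k+1}}{\|p_k+r_ku_{k+1}\|},\qquad G_{i,k}=G_{i,k+1}+r_ku_{k+1}p_k^T,\tag{3.2}$$
and $G_{j,k}=G_{j,k+1}$ for $j\ne i$. The model run is *$\varepsilon$-near* if all the quantities $r_k$, $\|u_k-v_{i_k}\|$, $\|p_k-v_{i_k}\|$ and $\|G_{i,k}-G_i^*\|$ are at most $\varepsilon$.

These are equations (2.1) and (2.2) with $h_i=0$ and $x^k\in w_k^\perp$, written in terms of $u_k=x^k/\|x^k\|$ and $r_k=\|x^{k+1}\|/d_k$. Solving them forward requires division by the small number $r_k$. Solving them backward does not.

**Lemma 1.** Suppose that Condition 1 holds. Take a frame whose labels are indices of pieces, with each $v_i$ pointing into $U_i$. For each $\kappa\in(0,1)$ there is $\varepsilon_0>0$ with the following property.

Consider an infinite $\varepsilon_0$-near model run. Assume that $r_k\ge c_0\kappa^k$ for some $c_0>0$, and that for some $g$ every label occurs in every $g$ consecutive steps. Then for all small $\tau>0$, Algorithm EQN has a run with
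$$\|x^0-z\|=\tau^2,\qquad x^k\in\operatorname{int}U_{i_k},\qquad r_k/4\le\rho_k\le4r_k,\qquad \|E_{i,k}-G_{i,k}\|\le C\tau2^{-k}$$
for all $k$ and all labels $i$, where $C$ is independent of $k$ and $\tau$.

**Proof:** (i) We first perturb the model. Let $Q_k$ be the orthogonal projection onto $w_k^\perp$. Given $\pi_k=(\alpha_k,\beta_k,\zeta_k)\in w_{k+1}^\perp\times w_{k+1}^\perp\times R$, consider for $i=i_k$ the equations
$$\tilde G_{i,k+1}\tilde p_k=\alpha_k,\qquad w_k\cdot(\tilde p_k+\tilde r_k\tilde u_{k+1})=\zeta_k,$$
$$\tilde u_k=\frac{\tilde p_k+\tilde r_k\tilde u_{k+1}}{\|\tilde p_k+\tilde r_k\tilde u_{k+1}\|},\qquad \tilde G_{i,k}=\tilde G_{i,k+1}+(\tilde r_kQ_{k+1}\tilde u_{k+1}+\beta_k)\tilde p_k^T .$$
The other matrices are unchanged, and all ranges are constrained as before.

The matrix $G_i^*$ maps $v_i^\perp$ isomorphically onto $w_{k+1}^\perp$. So near the frame, and for small $\pi_k$, the first equation determines smoothly a unit vector $\tilde p_k$ near $v_i$. The second determines a real number $\tilde r_k$, because $w_k\cdot v_{i_{k+1}}\ne0$. Hence on a fixed neighborhood of the frame, the quantities with index $k$ are Lipschitz functions of $\tilde u_{k+1}$, the $\tilde G_{j,k+1}$ and $\pi_k$. Measure tuples by the largest norm of a component, and let $M\ge1$ be a Lipschitz constant. It depends only on the frame.

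Put $q=\kappa/(6M)$. Choose $\varepsilon_0\le q\kappa/4$ so small that data within $2\varepsilon_0$ of the frame lie in the above neighborhood. We also require that short positive multiples of unit vectors within $2\varepsilon_0$ of $v_i$ lie in $\operatorname{int}U_i$. Let $M\tau\le\min\{\varepsilon_0,c_0/2\}$.

Fix $K>g$, and let $\Pi$ be the compact convex set of sequences $(\pi_0,\dots,\pi_K)$ with $\|\pi_k\|\le\tau q^k$. For $\pi\in\Pi$, solve backward from the data of the model run at time $K+1$. Since $Mq\le1$, induction shows that the quantities with index $k$ differ from those of the model run by at most $M\tau q^k$. In particular $r_k/2\le\tilde r_k\le2r_k$. Define
$$x^0=\tau^2\tilde u_0,\qquad d_k=\|x^k\|/\|\tilde p_k+\tilde r_k\tilde u_{k+1}\|,\qquad x^{k+1}=d_k\tilde r_k\tilde u_{k+1}.$$
Then $x^k-x^{k+1}=d_k\tilde p_k$, $w_k\cdot x^k=d_k\zeta_k$, and
$$r_k/4\le\rho_k\le4r_k\le q\kappa\le1/6,\qquad \|x^k\|\le\tau^2(q\kappa)^k,\qquad d_k/d_{k+1}\le4/(c_0\kappa^k).\tag{3.3}$$

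(ii) We next define a new sequence $\pi'$ from these points. With $h=h_{i_k}$, define $\alpha_k'\in w_{k+1}^\perp$, $\omega_k\in R$ and $\beta_k'$ by
$$\alpha_k'+\omega_kw_{k+1}=\bigl(h(x^k)-h(x^{k+1})\bigr)/d_k,\qquad \beta_k'=Q_{k+1}h(x^{k+1})/d_k .$$
These three quantities, and $h(x^{k+1})/d_k$, are bounded by $L\|x^k\|$.

Fix a label, and let $k_1<\dots<k_N$ be its occurrences before time $K$. Put
$$e_N=\omega_{k_N}\tilde p_{k_N},\qquad e_{l-1}=e_l+\gamma_{k_l}\tilde p_{k_l}\quad(l=N,\dots,1).$$
Here $\gamma_{k_1}=0$, and for $l\ge2$ the number $\gamma_{k_l}$ is chosen so that $e_{l-1}\cdot\tilde p_{k_{l-1}}=\omega_{k_{l-1}}$. Since $\tilde p_{k_l}\cdot\tilde p_{k_{l-1}}\ge1/2$, we have $|\gamma_{k_l}|\le2(|\omega_{k_{l-1}}|+\|e_l\|)$. Downward induction with $\rho_k\le1/6$ gives
$$\|e_l\|\le4L\|x^{k_l}\|\quad(l\ge1),\qquad |\gamma_{k_l}|\le4L\|x^{k_{l-1}}\|\quad(l\ge2).\tag{3.4}$$
Finally put $\zeta_0'=0$ and
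$$\zeta_{k+1}'=\bigl(\gamma_kd_k-w_{k+1}\cdot h_{i_k}(x^{k+1})\bigr)/d_{k+1}\qquad(k<K).$$

By (3.3), (3.4) and $k_l-k_{l-1}\le g$, we have $\|\pi_k'\|\le C\tau^2q^k$ with $C$ independent of $K$ and $\tau$. For $\tau\le1/C$, the continuous mapping $\pi\mapsto\pi'$ therefore takes $\Pi$ into itself. By Brouwer's theorem it has a fixed point.

(iii) Take such a fixed point. For a label $i$ of parity $t$, set
$$E_{i,k}=\tilde G_{i,k}+w_{t+1}e_l^T,$$
where $l$ is the number of occurrences of $i$ before time $k$. For $k<K$, the components of (2.1) and (2.2) in $w_{k+1}^\perp$ hold because $\alpha_k=\alpha_k'$ and $\beta_k=\beta_k'$. The components along $w_{k+1}$ hold because $e_l\cdot\tilde p_{k_l}=\omega_{k_l}$ and $\zeta_{k+1}=\zeta_{k+1}'$.

The stated bounds follow from (i) and (3.4), uniformly in $K$. Let $K\to\infty$ along a diagonal subsequence. By (3.3) each $x^k$ and $d_k$ stays away from zero, so (2.1) and (2.2) pass to the limit. For small $\tau$ we have $\|E_{i,k}\|<1$ and $x^k\in\operatorname{int}U_{i_k}$. Thus the matrices are nonsingular, Step 1 must select $i_k$, and the limit is a run of Algorithm EQN. (Q.E.D.)

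**Remark.** Pieces that are never visited may start with $B_{j,0}=J_j$. The run of Lemma 1 is then $\delta$-close if we choose, in this order, the matrices $G_i^*$ small, the model run near enough, and $\tau$ small.

A frame and a model run in a three-dimensional subspace $W$ extend to $R^n$: let all matrices act on $W^\perp$ as one small nonzero multiple of the identity. We may therefore construct them in $R^3$.

Fix a frame in $R^3$ and a label $i$ of parity $t$. Put $w=w_t$ and $m_i=w\times v_i$. A matrix $G$ near $G_i^*$ with the same range has a unit kernel vector $p$ near $v_i$. Define $a,\theta,b,c$ by
$$p=aw+\sqrt{1-a^2}\,(v_i\cos\theta+m_i\sin\theta),\qquad b=Gw,\qquad c=G(w\times p).$$
Since $p,w,w\times p$ form a basis, $(a,\theta,b,c)$ are smooth local coordinates for $G$, and $b,c$ form a basis of $w_{t+1}^\perp$. We denote the coordinates of $G_i^*$ by $(0,0,b_i^*,c_i^*)$.

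**Lemma 2.** Let $i_k=i$, and let $G=G_{i,k+1}$ be near $G_i^*$, with coordinates $(a,\theta,b,c)$. Let $u_{k+1}\in w_{k+1}^\perp$ be a unit vector near $v_{i_{k+1}}$, and assume that $a\,(w\cdot v_{i_{k+1}})<0$. Write
$$Y=u_{k+1}/(w\cdot u_{k+1})=\xi b+\chi c .$$
Then (3.1) and (3.2) have a solution with $p_k=p$ and $0<r_k\asymp|a|$. The coordinates of $G^-=G_{i,k}$ are
$$a^-=(1+\xi)a+O(a^2),\qquad \theta^-=\theta+\chi a+O(a^2),\qquad b^-=b+O(a^2),\qquad c^-=c+O(a^2).$$
Moreover $u_k=v_i\cos\theta^-+m_i\sin\theta^-+O(a)$. The constants depend only on the frame.

**Proof:** Equation (3.1) gives $r_k=-a/(w\cdot u_{k+1})>0$. Hence $G^-=G-aYp^T$, and $u_k$ is the direction of $p-aY$.

Let $p'=p+a(\xi w+\chi\,w\times p)$. Then $Gp'=aY$ and $p\cdot p'=1+a^2\xi$, so $G^-p'=-a^3\xi Y$. Since $\|p'\|=1+O(a^2)$, the unit kernel vector of $G^-$ is $p^-=p'+O(a^2)$. Its inner products with $w$ and $w\times p$ give the formulas for $a^-$ and $\theta^-$. The formula for $u_k$ follows.

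Next, $b^-=b-a^2Y$. Finally,
$$w\times p^-=w\times p+a\chi(aw-p)+O(a^2).$$
Since $Gp=0$, this gives $G(w\times p^-)=c+O(a^2)$. It also gives $p\cdot(w\times p^-)=O(a)$. Hence $c^-=c+O(a^2)$. (Q.E.D.)

Thus $b$ and $c$ move by $O(\sum r_k^2)$ in total, and only $a$ and $\theta$ have to be controlled.

## 4. Solutions on the Boundary of Two Pieces

**Theorem 2.** Suppose that $n\ge3$ and that Conditions 1 and 2 hold. For every $\delta>0$ there is a $\delta$-close run with $\rho_k\asymp(k+1)^{-2}$. For this run
$$\|x^k-z\|=\exp\bigl(-2k\log k+O(k)\bigr).$$

**Proof:** (i) Call the two pieces 0 and 1, with parities 0 and 1. The unit vectors pointing into a piece form an open subset of the sphere. So we can choose linearly independent $v_0,v_1$ pointing into the two pieces. We work in a three-dimensional space containing them.

Let $w_t$ be the unit vector in their span with $w_t\cdot v_t=0$ and $w_t\cdot v_{1-t}=-\psi$, where $\psi>0$ is the sine of the angle between them. Both vectors $m_t$ are orthogonal to this span. Fix a small $\lambda>0$, and complete the frame by
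$$b_t^*=-\lambda m_{1-t}/\psi,\qquad c_t^*=-\lambda v_{1-t}/\psi .$$
Then $\|G_t^*\|=\lambda/\psi$, and the sign assumption of Lemma 2 is $a_t>0$.

Write $A_t=a_t/\lambda^2$, $X_t=\theta_t/\lambda$ and $X=X_0+X_1$. Let $\Delta$ be the largest of the numbers $\|b_t-b_t^*\|$ and $\|c_t-c_t^*\|$. For large $N$, start at an even time with
$$X_0=X_1=1/N,\qquad A_0=A_1=1/(2N^2),\qquad \Delta=0,\qquad u=v_0\cos\theta_0+m_0\sin\theta_0 .$$
We go backward in rounds of two steps. At a step with label $t$, the vector $Y$ of Lemma 2 is
$$Y=(b_t^*\tan\theta_{1-t}+c_t^*)/\lambda+O(a_{1-t}).$$
Suppose that $X$ is small and that, at the beginning of a round,
$$X_t>0,\qquad X^2/16\le A_t\le X^2/4,\qquad \Delta\le X^2\qquad(t=0,1).\tag{4.1}$$
By Lemma 2 the round produces
$$A_t^-=A_t\bigl(1+X_{1-t}+O(X^2)\bigr),\qquad X_t^-=X_t+A_t\bigl(1+O(X^2)\bigr),\qquad \Delta^-\le\Delta+O(X^4).\tag{4.2}$$

(ii) We show that (4.1) persists as long as $X\le\varepsilon$, where $\varepsilon$ is small and independent of $N$. Assume that (4.1) held at the beginning of every completed round. Each round increased $X$ by an amount $\asymp X^2$. So for $j\ge2$, the sum of $X^j$ over these rounds is $O(X^{j-1})$, with $X$ evaluated at the present time. In particular $\Delta=O(X^3)$.

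Put $S=A_0+A_1$ and $D=X_0-X_1$. The quantity $S-X_0X_1$ starts at zero, and by (4.2) it changes by $O(X^4)$ per round. Hence
$$S=(X^2-D^2)/4+O(X^3).\tag{4.3}$$
Now consider
$$H=\frac{D^2}{2S}+\log\frac{S^2}{4A_0A_1}.$$
Both terms are nonnegative, and $H$ starts at zero. Along the vector field $\dot A_t=A_tX_{1-t}$, $\dot X_t=A_t$, the logarithm has derivative $-D(A_0-A_1)/S$. Therefore
$$\dot H=-D^2(A_0X_1+A_1X_0)/(2S^2)\le0 .$$

During one round, freeze $X$ at its initial value and use the variables $X_t/X$ and $A_t/X^2$. By (4.1) they range over a fixed compact set on which $H$ is smooth. By (4.2) their increments are $O(X)$ and agree with the vector field up to $O(X^2)$. Taylor's formula gives $H^-\le H+O(X^2)$, and summing gives $H=O(X)$.

It follows that $D^2=O(X^3)$ and $A_0/A_1=1+O(X^{1/2})$. With (4.3) we obtain
$$A_t=\tfrac18X^2\bigl(1+O(X^{1/2})\bigr).\tag{4.4}$$
For small $\varepsilon$, this and $\Delta=O(X^3)$ restore (4.1).

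(iii) Stop when $X$ first exceeds $\varepsilon/2$, and call that time 0. By (4.2) and (4.4), each backward round decreases $1/X$ by an amount between $1/5$ and $1/3$. We thus have a finite $O(\varepsilon)$-near model run with $r_k\asymp(k+1)^{-2}$, where the constants are independent of $N$. Its length tends to infinity with $N$. A diagonal subsequence gives an infinite model run with the same bounds. Lemma 1 with $\kappa=1/2$ and the Remark complete the proof. (Q.E.D.)

By Example 2, Theorem 2 applies to the first test problem of [6].

## 5. Solutions on the Boundary of Eight Pieces

With eight pieces we can choose the order of the visits, and we use this freedom to steer $a$ and $\theta$.

Assume Condition 3 and work in the span of the $y_j$. The labels are the eight pieces. Their vectors $v_i$ are $\pm y_1,\pm y_2$ with parity 0, and $\pm y_3,\pm y_4$ with parity 1. Choose unit vectors $w_0\perp y_1,y_2$ and $w_1\perp y_3,y_4$.

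For a label $i$ of parity $t$, let $Y_1,Y_2$ be the multiples of the two vectors $y_j$ of the other parity that satisfy $w_t\cdot Y_1=w_t\cdot Y_2=1$. Fix a large $\Lambda$, put $\mu_1=-\Lambda$ and $\mu_2=-1/\Lambda$, and define $b_i^*,c_i^*$ by
$$Y_j=(\mu_j-1)\,b_i^*+\Lambda\,c_i^*\qquad(j=1,2).$$
These vectors form a basis of $w_{t+1}^\perp$ and have norms $O(1/\Lambda)$. So we have a frame whose matrices are as small as we please. Constants below may depend on $\Lambda$.

Consider a step with label $i$ that is followed by a label whose vector is parallel to $Y_j$. If the data are within $O(\varepsilon)$ of the frame and the sign assumption holds, Lemma 2 gives
$$a_i^-=\bigl(\mu_j+O(\varepsilon)\bigr)a_i,\qquad \theta_i^-=\theta_i+\bigl(\Lambda+O(\varepsilon)\bigr)a_i .\tag{5.1}$$

We record the signs in a directed graph with $2048$ vertices $(i,\sigma)$. Here $i$ is the current label, and $\sigma\in\{\pm1\}^8$ lists the signs of the eight coordinates $a$. For $j=1,2$, an edge of *type* $j$ leads from $(i,\sigma)$ to $(l,\sigma')$. The label $l$ is the one for which $v_l$ is a positive multiple of $\sigma_iY_j$, and $\sigma'$ is $\sigma$ with its $i$-th entry reversed.

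Suppose that we traverse this edge backward, starting with signs $\sigma'$. Then the sign assumption of Lemma 2 holds. For small $\varepsilon$, (5.1) shows that the new signs are $\sigma$.

Along a walk, attach to each label $i$ a number that is initially $\sigma_i$. Divide it by $\mu_j$ whenever the walk leaves label $i$ by an edge of type $j$. For a finite walk, let $M_i$ be the reciprocal of the absolute value of the final number. Let $T_i$ be $M_i$ times the sum of all the values produced by these divisions.

**Lemma 3.** There is a vertex $o$ of parity 0 with the following property. For any $\alpha,\beta\in\{\pm1\}^8$, some closed walk from $o$ satisfies $\alpha_i\log M_i>0$ and $\beta_iT_i>0$ for all eight labels.

**Proof:** Take $o$ of parity 0 in a strongly connected component that no edge leaves. Any walk from $o$ can then be closed by at most $2047$ further edges.

We define an infinite walk from $o$ by prescribing, for each label $i$, the types of its successive departures. The first $N_i$ have type 1 if $\alpha_i=1$, and type 2 otherwise. After that, the pattern $2,2,1,1$ is repeated.

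After the first $N_i$ departures, the attached number $\bar a_i$ has absolute value $\Lambda^{-\alpha_iN_i}$. Choose $N_i\in\{2050,2051\}$ so that its sign is $\beta_i$. Each period then produces the values
$$-\Lambda\bar a_i,\qquad \Lambda^2\bar a_i,\qquad -\Lambda\bar a_i,\qquad \bar a_i,$$
whose sum is $(\Lambda-1)^2\bar a_i$.

In one period each type is used with both signs, so all four labels of the other parity are entered. Some label occurs infinitely often, and therefore all eight do.

Cut the walk after many steps and close it. The final number at label $i$ differs in absolute value from $\bar a_i$ by a factor between $\Lambda^{-2049}$ and $\Lambda^{2049}$. Hence $\alpha_i\log M_i>0$. The complete periods contribute an arbitrarily large amount of sign $\beta_i$ to the sum of the values, while the remaining terms are bounded. Hence $\beta_iT_i>0$ if the cut is late enough. (Q.E.D.)

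**Theorem 3.** Suppose that Conditions 1 and 3 hold. Let $\eta_k>0$ satisfy $\sum\eta_k^2<\infty$ and $\eta_{k+1}/\eta_k\to1$. For every $\delta>0$ there is a $\delta$-close run with $\rho_k\asymp\eta_k$. If $\sum\eta_k=\infty$, the run can be chosen so that none of the eight matrix sequences $\{B_{i,k}\}_k$ converges.

**Proof:** (i) Fix one closed walk of Lemma 3 for each pair $(\alpha,\beta)$, and call these walks *blocks*. Every block uses every label, since $T_i\ne0$. Let $\ell$ be the greatest length of a block. Choose $P$ so that $|\log M_i|\le P-1$ and $\Lambda|T_i|\le P-1$ for all blocks and labels.

Let $\varepsilon>0$ be small. A shift of the index changes $\eta_k$ only by bounded factors. So we may assume that
$$\sum_{k\ge0}\eta_k^2\le\varepsilon^2,\qquad |\log(\eta_{k+1}/\eta_k)|\le\varepsilon .$$
Choose target angles $\phi_k\in[0,\varepsilon]$ with $|\phi_{k+1}-\phi_k|\le\varepsilon\eta_k$. If $\sum\eta_k=\infty$, let them take each of the values $0$ and $\varepsilon$ infinitely often. Extend both sequences to $-\ell\le k<0$ by their values at $0$.

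Start at a large even time $K$ at the vertex $o=(l,\sigma)$. Take $u_K=v_l$, and give each $G_{i,K}$ the coordinates $(\sigma_i\eta_K,\phi_K,b_i^*,c_i^*)$. Go backward one block at a time until time 0 is reached or passed.

At each junction $k$ between blocks, consider the discrepancies
$$V_i=\log(|a_i|/\eta_k),\qquad Z_i=\theta_i-\phi_k .$$
As the preceding block, choose one whose signs satisfy $\alpha_iV_i\le0$ and $\beta_iZ_i\le0$ for all $i$.

(ii) We claim that at every junction
$$|V_i|\le P,\qquad |Z_i|\le Pe^P\sup_{j\ge k}\eta_j .\tag{5.2}$$
This holds at time $K$. Assume it at all junctions from $K$ down to $k$, and follow the next block backward.

As long as the data are near the frame, (5.1) shows that a step changes $|a_i|$ by a factor between $1/(2\Lambda)$ and $2\Lambda$. Thus $|a_i|\asymp\eta_j$ at every time $j$ reached so far. By Lemma 2, the vectors $b_i,c_i$ have moved by $O(\sum\eta_j^2)=O(\varepsilon^2)$ in total. Also $\theta_i=O(\varepsilon)$, by (5.1) and (5.2). These constants do not depend on $\varepsilon$ or $K$. So for small $\varepsilon$, induction on the steps shows that the model run continues through the block and remains $O(\varepsilon)$-near.

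Now compose (5.1) over the block, and let $a_i$ denote the value at time $k$. The discrepancies change by
$$\log M_i+O(\varepsilon)\qquad\text{and}\qquad\bigl(\Lambda T_i+O(\varepsilon)\bigr)|a_i|,$$
respectively. In the second expression we have absorbed the change of $\phi$, which is $O(\varepsilon\eta_k)=O(\varepsilon|a_i|)$.

For small $\varepsilon$ these changes have the signs $\alpha_i$ and $\beta_i$, and their magnitudes are at most $P$ and $Pe^P\eta_k$. The sum of two numbers whose product is nonpositive has magnitude at most the larger of their magnitudes. Hence (5.2) holds at the next junction.

(iii) Discard negative times, and let $K\to\infty$ along a diagonal subsequence. We obtain an infinite $O(\varepsilon)$-near model run with $r_k\asymp\eta_k$. Every label occurs in every $2\ell$ consecutive steps. By (5.1) and (5.2), the coordinate $\theta$ of $G_{i,k}$ differs from $\phi_k$ by $o(1)$.

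Since $\eta_{k+1}/\eta_k\to1$, Lemma 1 applies with $\kappa=1/2$. With the Remark, it gives a $\delta$-close run such that $\rho_k\asymp\eta_k$ and $E_{i,k}-G_{i,k}\to0$. If $\phi_k$ does not converge, then neither does $G_{i,k}$, and hence neither does $B_{i,k}$. (Q.E.D.)

**Corollary.** Suppose that Conditions 1 and 3 hold. For any sequence $\nu_k\ge0$ the following are equivalent.

(a) $\sum\nu_k^2<\infty$.

(b) For every $\delta>0$, some $\delta$-close run satisfies $\rho_k\ge\nu_k$ for all large $k$.

**Proof:** Theorem 1 shows that (b) implies (a).

Assume (a). We may enlarge $\nu_j$ so that $\nu_j\ge1/(j+1)$. Choose $N_j\ge1$ with $N_j\to\infty$ and $\sum N_j^3\nu_j^2<\infty$, and put
$$\eta_k=\sup_j\,N_j\nu_j\,e^{-|k-j|/N_j}.$$
Then $\eta_k\ge N_k\nu_k$ and $\sum\eta_k^2\le\sum N_j^2\nu_j^2(1+N_j)<\infty$.

For fixed $J$, the terms with $j\le J$ decay exponentially in $k$, so they do not affect the supremum for large $k$. Hence
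$$\limsup_k|\log(\eta_{k+1}/\eta_k)|\le1/\min_{j>J}N_j .$$
As $J$ is arbitrary, $\eta_{k+1}/\eta_k\to1$. Theorem 3 now gives a run with $\rho_k/\nu_k\to\infty$. (Q.E.D.)

For example, $\eta_k=(k+2)^{-1/2}/\log(k+2)$ gives a run with $\|x^k-z\|=k^{-(1/2+o(1))k}$, which matches Theorem 1. Along this run $\sum\rho_k^s=\infty$ for every $0<s<2$.

## 6. Systems in Two Variables

**Theorem 4.** Suppose that $n=2$ and that Condition 1 holds.

(A) If Condition 2 holds, then for every $\delta>0$ some $\delta$-close run satisfies $\|x^k-z\|\ge\exp(-Ck^2)$ for $k\ge1$.

(B) If $f_i$ is affine for every $i\in I(z)$ and $\delta$ is small, then every $\delta$-close run satisfies $\|x^k-z\|\le\exp(-c_0k^2/\log k)$ for large $k$.

The positive constants $C$ and $c_0$ depend on the run.

**Proof:** (A) Take linearly independent $v_0,v_1$ pointing into the two pieces, and unit vectors $w_t\perp v_t$. Fix a small $\lambda\in(0,1/4]$. Consider the matrices $G_t=v_{1-t}g_t^T$, where $g_t\cdot v_{1-t}=\lambda$ and $g_t\cdot v_t=\varepsilon$. For $\varepsilon=0$ they define a frame. For small $\varepsilon>0$, solve (2.1) and (2.2) forward with $h_i=0$, starting from these matrices and $x^0=v_0$, and alternating the labels.

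A step with label $t$ takes $v_t$ to $\sigma v_{1-t}$, where
$$\sigma=\frac{g_t\cdot v_t}{1+g_t\cdot v_{1-t}} .$$
The updated vector satisfies $\|g_t^+-g_t\|\le2\sigma$ and $g_t^+\cdot v_t=\sigma\beta$, where $\beta=g_t^+\cdot v_{1-t}$. At the next step with the same label, $\sigma$ is therefore replaced by $\sigma\beta/(1+\beta)$.

While $\beta\in[\lambda/2,2\lambda]$, the factor $\beta/(1+\beta)$ lies in $[\lambda/3,1/2]$, and so $g_t$ has moved by at most $4\varepsilon$. For $\varepsilon\le\lambda/8$ this remains true forever. We obtain an $O(\varepsilon)$-near model run with $r_k\ge c_0(\lambda/3)^k$. Apply Lemma 1 with $\kappa=\lambda/3$ and the Remark, and multiply the ratios.

(B) Assume that the run does not terminate. Since $h_i=0$, the update is $E_{i,k+1}=E_{i,k}(I-p_kp_k^T)$. The norms $\|E_{i,k}\|$ therefore do not increase, and we may assume that they are at most $1/8$.

After the first visit to a piece, the range of its matrix lies in a fixed line. Since $x^{k+1}=d_kE_{i_k,k}p_k$, all late iterates lie on finitely many lines through the origin. Also $p_k-x^k/\|x^k\|\to0$.

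Let $k<k'$ be successive late visits to one piece, and put $E=E_{i,k+1}=E_{i,k'}$. From $x^{k'+1}=(I+E)^{-1}Ex^{k'}$ we get $\rho_{k'}\le2\|E\|$. There are two cases.

*Case (a): $x^k$ and $x^{k'}$ lie on the same line.* Since $Ex^k=Ex^{k+1}$, we have $\rho_{k'}\le2\|E\|\rho_k$.

*Case (b): they lie on different lines.* Since $Ep_k=0$, the update at time $k'$ multiplies $\|E\|$ by $|p_k\cdot p_{k'}|$. This factor is at most a constant $\vartheta\in[1/2,1)$.

Divide the late visits to each piece into maximal series on the same line. By Case (b), $2\|E\|\le\vartheta^j$ throughout the $j$-th series. By Case (a), the $l$-th visit of that series has ratio at most $\vartheta^{jl}$. Counting the pairs with $jl<N$, we find that at most $CN\log N$ steps of the run have $\rho_k>\vartheta^N$, for every $N\ge2$.

Take $N=\lfloor k/(2C\log k)\rfloor$ with $k$ large. At least half of the first $k$ ratios are at most $\vartheta^N$, and the others are at most $1/2$. This gives the bound. (Q.E.D.)

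## 7. Concluding Remark

The slow runs above start from specially chosen matrices, and we make no claim about typical initial data. Exact initial Jacobians do not exclude such runs, however, if $F$ may be modified away from $z$.

To see this, let $x^k$ be the first iterate in $U_i$ of a run given by Lemma 1. Add to $f_i$ the term
$$\varphi(x)\bigl(B_{i,0}-Df_i(x^k)\bigr)(x-x^k).$$
Here $\varphi$ is smooth and equals 1 near $x^k$, and its support lies in $\operatorname{int}U_i$ and avoids $z$ and the other iterates. Do this for each visited piece. The new PC¹ system has the same run, and each piece now starts with its exact Jacobian.

Two gaps remain. With only one or two degenerate indices and $n\ge3$, our results place the worst-case coefficient of $k\log k$ between $1/2$ and $2$ without determining it. In the plane, the two bounds differ by a logarithm, and the upper one is proved only for affine pieces.
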